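# The Cost of Stability of Device-to-Device Content Distribution Is Θ(√N) in the Worst Case under Geometric D2D Rates and Arbitrary Base Station Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the coalitional game of Aditya, Shrivastava and Kasbekar, in which relays download files from a base station (BS) and multicast them over device-to-device (D2D) links. The known stability guarantees for this game require symmetric links. We determine how much stability survives without symmetry when the $N$ users may be partitioned into coalitions in any way. Our measure is the *cost of stability*: the least energy of a partition, divided by the most that can be charged to the users without some group preferring to leave. Throughout, battery limits do not bind, D2D rates are reciprocal, and D2D powers are fixed, with transmit power at least receive power.

First, we show that for arbitrary rates the cost of stability is unbounded, even with eight users and two files. Next, we let the inverse D2D rates satisfy a relaxed triangle inequality, as they do under power-law path loss, while BS rates and file sizes remain arbitrary. The worst case is then $\Theta(\sqrt N)$, and eleven files suffice for the lower bound. It falls to a constant if the BS links obey a similar inequality. Finally, for geometric D2D rates and any number of files, we approximate the minimum-energy partition within $O(\sqrt N)$ in polynomial time, and show that a factor $N^{1/2-\eta}$ is NP-hard to achieve for every fixed $\eta\in(0,1/2)$.

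## I. Introduction

When several cellular users want the same file, one user can download it from the base station (BS) and multicast it to the others over device-to-device (D2D) links. This often saves energy. The arrangement is stable only if its cost can be divided so that no group of users would do better alone.

Aditya, Shrivastava and Kasbekar [1] modelled this situation as a coalitional game. Assuming ample batteries, they proved that the core is non-empty when all links are symmetric and D2D links are fast. They also gave conditions under which a partition into symmetric, well-separated clusters is $\mathbb D_c$-stable. On the negative side, they gave a six-user network with an empty core.

That network, however, becomes perfectly stable once it is split into its two clusters. It therefore leaves open a broad extension of the positive results: does every network have a partition whose energy can be shared stably, at least up to a constant factor?

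We show that it does not, and we determine the best possible factor. The factor in question is the *cost of stability* $\gamma\ge1$. Stable charges can recover a fraction $1/\gamma$ of the energy of the best partition, and no more. Under the assumptions of Section III (ample batteries, reciprocal rates, fixed D2D powers), our results are as follows.

- With arbitrary rates, $\gamma$ is unbounded for eight users and two files (Example 1).
- With geometric D2D rates, such as Shannon rates under power-law path loss, $\gamma$ can be $\Omega(\sqrt N)$ with eleven files (Theorem 1). The construction uses file sizes that differ by a factor $\Theta(\sqrt N)$ and per-bit BS energies that differ by a factor $\Theta(N)$.
- This is tight. Geometric D2D rates imply $\gamma=O(\sqrt N)$ for all file sizes and BS rates (Theorem 2). If the BS links are also geometric, then $\gamma=O(1)$ (Proposition 1).
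- For geometric D2D rates and an unrestricted number of files, $1/2$ is also the best exponent of $N$ in a polynomial-time approximation of the minimum-energy partition, unless P = NP (Theorem 3).

The lower bounds come from a feature particular to this game: a relay for one file may itself need a relay for another. Its own request then decides which coalition it joins, and the users who depend on it must follow.

Section II reviews related work and Section III gives the model. Sections IV and V prove the lower and upper bounds. Section VI treats computation, and Section VII concludes.

## II. Related Work

The closest work is [1]. Besides the results above, it proves that assigning unsplit files to battery-limited relays within one coalition is NP-complete. Yadav et al. [2] study a related game with one file, one transmitter and no relays. They give sufficient conditions for a non-empty core, for an empty core and for $\mathbb D_c$-stability. Neither paper bounds how unstable the best partition can be.

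Stabilizing a game through subsidies is studied by Meir et al. [3] and Bachrach et al. [4]. Their general bounds do not settle our question. Logarithmic bounds derived from set cover need costs that do not rise when a user is removed, whereas removing a relay can raise ours. The $\sqrt N$ bound of [4] for superadditive profit-sharing games compares profits and gives no bound on our ratio of costs. The link between stable cost shares and integrality gaps is standard; see Goemans and Skutella [5].

Our upper bounds use the filtering and clustering method for facility location [6], [7]. Lemma 3 adapts the primal-dual method of Shmoys, Swamy and Levi [8] for ordered service installation costs. In those problems each client pays for its own distance. Here each receiver pays for the worst link of its multicast, which requires a further argument (Lemma 4). The two-by-two pattern in Example 1 is familiar from integrality gaps for allocation problems [9]. Our hardness result rests on Holyer's theorem [10].

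To our knowledge, no tight bound on the cost of stability of the game of [1], or on the approximability of its best partition, has been published.

## III. Network Model

Let $\mathcal N=\{1,\dots,N\}$ be the set of users. A non-empty subset of them are *destination nodes*. Destination node $j$ requests one file $m(j)$, and file $m$ has size $X_m>0$. User $i$ spends energy $s_i>0$ per bit downloaded from the BS.

We make three assumptions throughout.

1. Battery limits do not bind, as in the stability theorems of [1].
2. The D2D transmit and receive powers are constants, and $p=P_{Tx}/P_{Rx}\ge1$. The numerical study in [1] has $p=1.75$.
3. The D2D rates satisfy $R_{ij}=R_{ji}>0$.

Let $\tau_{ij}=P_{Rx}/R_{ij}$ be the energy per bit received over the link between $i$ and $j$, and let $\tau_{ii}=0$.

For a coalition $S\subseteq\mathcal N$, let $S_m$ be the set of its members who request file $m$. As in [1], a relay multicasts to all of $S_m$ at the rate of the worst receiver. The energy is linear in the fractions of the file given to the relays, so one relay per file is optimal. Models A and B of [1] therefore coincide, and the least energy of $S$ is

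$$C(S)=\sum_{m:S_m\ne\emptyset}X_m\min_{i\in S}\Big[s_i+\big(p+|S_m\setminus\{i\}|\big)\max_{j\in S_m}\tau_{ij}\Big].\tag{1}$$

The users' valuations of files are additive and do not affect stability, so we omit them.

Fix a minimizer $i(S,m)$ in (1) and call it *the relay* of $m$ in $S$. Let $r(S,m)$ be the corresponding maximum of $\tau_{ij}$. Since $p\ge1$,

$$C(S)\ge\sum_{m:S_m\neq\emptyset}X_m\big[s_{i(S,m)}+|S_m|\,r(S,m)\big].\tag{2}$$

**Definition 1.** For $\kappa\ge1$, a network is *$\kappa$-geometric* if $\tau_{ik}\le\kappa\max\{\tau_{ij},\tau_{jk}\}$ for all users $i,j,k$.

In such a network, $\tau$ between the ends of a three-link path is at most $\kappa^2$ times the largest $\tau$ on the path. The definition does not restrict the $s_i$.

For example, Shannon rates with path loss exponent $\alpha$ give $\tau_{ij}=\phi(d_{ij})$, where $d_{ij}$ is the distance between the users and

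$$\phi(d)=\frac{c_1}{\log(1+c_2d^{-\alpha})},\qquad c_1,c_2,\alpha>0.\tag{3}$$

The function $\phi$ is increasing and unbounded. Concavity of the logarithm gives $\phi(\lambda d)\le\lambda^\alpha\phi(d)$ for $\lambda\ge1$. Such a network is therefore $2^\alpha$-geometric.

## IV. Lower Bounds on the Cost of Stability

### A. Mathematical Preliminaries

For a partition $\mathbf P$ of $\mathcal N$, let $C(\mathbf P)=\sum_{S\in\mathbf P}C(S)$, and let $\mathrm{OPT}=\min_{\mathbf P}C(\mathbf P)$.

A vector of charges $z\in\mathbb R^N$ is *stable* if $\sum_{i\in S}z_i\le C(S)$ for every coalition $S$. Charges may be negative, so relays may be paid. Let $L$ be the largest total of a stable vector. By linear programming duality,

$$L=\min\Big\{\sum_Sy_SC(S):\ y\ge0,\ \sum_{S\ni i}y_S=1\ \ \forall i\in\mathcal N\Big\}.\tag{4}$$

We call a feasible $y$ a *fractional partition*. By (4), $0<L\le\mathrm{OPT}$.

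**Definition 2.** The *cost of stability* is $\gamma=\mathrm{OPT}/L$.

Thus, whatever partition it chooses, an operator must subsidize at least a fraction $1-1/\gamma$ of the energy to prevent defection.

A non-empty core implies $\gamma=1$. The empty-core example of [1] also has $\gamma=1$: its two clusters cost $1$ in total, and it is stable to charge $1/4$ to each of its four destination nodes and $0$ to the other users.

### B. General Game

Without a restriction on the rates, no function of $N$ bounds $\gamma$.

**Example 1.** Let $T\ge1$. There is a small file of size $1$ and a large file of size $T$. The eight users are:

- $h_1,h_2$, who request nothing and have $s=1/T$;
- $b_1,b_2$, who request the large file and have $s=1$;
- $a_{uv}$ for $u\in\{b_1,h_1\}$ and $v\in\{b_2,h_2\}$, who request the small file and have $s=T$.

The link between $b_k$ and $h_k$ has $\tau=1/T$. The links from $a_{uv}$ to $u$ and to $v$ have $\tau=1$. All other links have $\tau=T$.

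For each $k$ and each $u\in\{b_k,h_k\}$, take the coalition consisting of $b_k$, $h_k$ and the two users $a$ having $u$ as an index. Let $h_k$ relay the large file and $u$ the small file. This costs at most $(p+2)+(p+3)$. Weight $1/2$ on each of these four coalitions is a fractional partition, so $L\le4p+10$.

Suppose a partition costs less than $T$. Then no $a_{uv}$ is a relay, no $b_k$ downloads the large file, and no link with $\tau=T$ is used. So $b_k$ receives its file from $h_k$, and the two are in the same coalition.

A coalition has only one relay for the small file. Hence some $u\in\{b_1,h_1\}$ and some $v\in\{b_2,h_2\}$ do not relay it. Then $a_{uv}$ is not served, a contradiction. Therefore $\gamma\ge T/(4p+10)$. $\blacksquare$

### C. Geometric Networks

Example 1 is not $\kappa$-geometric for any $\kappa<T$. We now show that $\gamma$ can grow polynomially even when the D2D rates depend only on distance.

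**Theorem 1.** *Let $N\ge48$ and $T=\lfloor\sqrt{(N-18)/30}\rfloor$.*

1. *There is a $1$-geometric network with $N$ users, eleven files and at most two distinct D2D rates in which $\gamma\ge T/(33p+78)$.*
2. *For every law (3), there are $N$ users on a line, with eleven files and suitable BS rates and file sizes, for which $\gamma\ge cT$. Here $c>0$ depends only on $p$ and $\alpha$.*

We give the construction for a general cubic graph, since we reuse it in Section VI.

Let $\Gamma$ be a simple cubic graph with $n$ vertices, and let $T\ge1$ be an integer. There is a small file of size $1$ for each vertex, and one large file of size $T$.

For each edge $e=uv$ there is a cluster consisting of:

- a *gateway* $b_e$, who requests the large file and has $s=1$;
- $T^2$ *ordinary* users who request file $u$ and $T^2$ who request file $v$, all with $s=T$.

One further cluster contains three *hubs*, who request nothing and have $s=1/T$. It may also contain *idle* users, who request nothing and have $s=T$.

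For some $\beta\ge1$, the D2D links satisfy

$$\tau_{ij}\le T^{-2}\ \text{ within a cluster},\qquad T^{-1}\le\tau_{ij}\le\beta T^{-1}\ \text{ between clusters}.\tag{5}$$

For a perfect matching $\mu$ of $\Gamma$ and a hub $h$, let $S(\mu,h)$ consist of $h$ and the clusters of the edges of $\mu$.

**Lemma 1.** *In this network:*

(a) *$C(S(\mu,h))\le Z$, where $Z=n(p+2)+1+(p+n/2)\beta$.*

(b) *If $\mathrm{OPT}<T$, then $\Gamma$ has a proper $3$-edge-colouring.*

*Proof.* (a) In $S(\mu,h)$, each small file is requested in exactly one cluster. The gateway of that cluster can relay it at cost at most $1+(p+T^2)/T^2\le p+2$. The hub can relay the large file to the $n/2$ gateways at cost at most $1+(p+n/2)\beta$.

(b) Take a partition of cost less than $T$. No ordinary or idle user is a relay, and no gateway relays the large file, since any such download costs at least $T$. So every gateway shares a coalition with a hub. Colour each edge $e$ by the coalition of $b_e$. This uses at most three colours.

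Let $v$ be an endpoint of $e$. Suppose $b_e$ is not the relay of file $v$ in its coalition. Then all $T^2$ users of cluster $e$ who request $v$ are served from other clusters. By (2) and (5), they contribute at least $T^2\cdot T^{-1}=T$ to the cost, which is impossible.

Hence the gateways of all three edges at $v$ are relays of file $v$. They must lie in three different coalitions, so the colouring is proper. $\blacksquare$

*Proof of Theorem 1.* Let $\Gamma$ be the Petersen graph. It has $10$ vertices and $15$ edges, and is not $3$-edge-colourable. It has six perfect matchings, and each edge lies in exactly two of them.

The network has $30T^2+18$ users who are not idle. Add idle users to reach $N$. By Lemma 1(b), $\mathrm{OPT}\ge T$.

Give weight $1/6$ to each of the $18$ coalitions $S(\mu,h)$, and weight $1$ to each idle singleton. Each hub and each edge cluster lies in six of these $18$ coalitions, so this is a fractional partition. Thus $L\le3Z$ and $\gamma\ge T/(3Z)$.

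For part 1, set $\tau=T^{-2}$ between distinct users of a cluster and $\tau=T^{-1}$ between clusters. This network is $1$-geometric, with $\beta=1$ and $Z=11p+26$.

For part 2, choose $d\ge17$ with $\phi(d-1)\ge T\phi(1)$. Place the users of cluster $k\in\{0,\dots,15\}$ at distinct points of $[kd,kd+1]$. Distances between clusters then lie in $[d-1,16(d-1)]$. Choose the unit of energy so that $\phi(d-1)=1/T$, and set the $s_i$ in this unit. Then (5) holds with $\beta=16^\alpha$. $\blacksquare$

Intuitively, each gateway must join a hub to obtain the large file, and each crowd of ordinary users must follow its gateway. Two crowds that want the same file should not be in one coalition, because they would then share a slow multicast. On the Petersen graph, these requirements can be met fractionally but not by a partition.

## V. Upper Bounds on the Cost of Stability

### A. Geometric Networks

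We now show that Theorem 1 is tight. Let $t=\max\{\lceil\sqrt N\rceil,\kappa\}$, so that $N\le t^2$ and $\kappa\le t$.

**Theorem 2.** *Every $\kappa$-geometric network satisfies $\gamma\le34(p+1)\kappa^8t$. Hence, for fixed $p$ and $\kappa$, the worst case over such networks, with arbitrary BS rates and file sizes, is $\gamma=\Theta(\sqrt N)$.*

The proof rounds a fractional partition to a partition in which each coalition has one relay for all its files. Lemma 2 converts the fractional partition into a solution of a small linear system. Lemmas 3 and 4 select the relays, and Lemma 5 bounds the resulting energy.

**The linear system.** Fix $\Lambda>0$ and put $\epsilon_m=\Lambda/(tX_m)$. Let $F_i=X_{m(i)}s_i$ if $i$ is a destination node, and $F_i=0$ otherwise.

A *transmission* of file $m$ is a triple $g=(i_g,r_g,h_g)$. It has a source $i_g\in\mathcal N$, a radius $r_g\in\{\tau_{i_gj}:j\in\mathcal N\}$ and a *head* $h_g\in\mathcal N\cup\{\bot\}$. If $h_g\neq\bot$, we require

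$$\tau_{i_gh_g}\le8\kappa\epsilon_m,\qquad X_ms_{h_g}\le8\Lambda.\tag{6}$$

The head is a substitute for the source, and $\bot$ means that no substitute is provided. Let $G_m$ be the set of transmissions of $m$. Transmissions of different files are regarded as distinct.

The variables are:

- $w_g\ge0$ for each transmission $g$;
- $x_i\in[0,1]$ for each user $i$;
- $u_{jg}\ge0$ for each destination node $j$ and each $g\in G_{m(j)}$, with $u_{jg}=0$ unless $\tau_{i_gj}\le r_g$.

Put $x_\bot=1/8$ and $\rho_j=\sum_gu_{jg}r_g$. The system $\mathrm{LP}(\Lambda)$ is

$$\sum_gu_{jg}=1,\qquad u_{jg}\le w_g\qquad\forall j,\ g\in G_{m(j)},\tag{7}$$

$$\sum_{g\in G_m:\,h_g=h}w_g\le x_h\qquad\forall m,\ h\in\mathcal N\cup\{\bot\},\tag{8}$$

$$\sum_jX_{m(j)}\rho_j\le\Lambda,\tag{9}$$

$$\sum_iF_ix_i\le t\Lambda,\qquad\sum_m\sum_{g\in G_m:\,h_g\ne\bot}X_ms_{h_g}w_g\le2t\Lambda.\tag{10}$$

**Lemma 2.** *If $\Lambda\ge L$, then $\mathrm{LP}(\Lambda)$ is feasible.*

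*Proof.* Let $y$ be optimal in (4). Call a relay $i$ of a coalition $S$ a *head of $S$* if it requests nothing, or if $X_{m(i)}\le tX_m$ for some file $m$ that it relays in $S$. Different heads relay different files, so (2) gives

$$\sum_{i\text{ head of }S}F_i\le tC(S).\tag{11}$$

Fix a file $m$ requested in $S$, and put $i_0=i(S,m)$. While $i_k$ is not a head of $S$, let $m_k=m(i_k)$ and $i_{k+1}=i(S,m_k)$.

A relay that is not a head requests a file more than $t$ times as large as every file it relays. Hence $X_{m_k}>t^{k+1}X_m$. The sizes strictly increase, so the sequence ends at a head $h$. At each step, (2) gives

$$\max\{\tau_{i_ki_{k+1}},\,s_{i_{k+1}}\}\le\frac{C(S)}{X_{m_k}}\le\frac{C(S)}{t^{k+1}X_m}.$$

Since $\kappa\le t$, backward induction on $k$ gives $\tau_{i_kh}\le\kappa C(S)/(t^{k+1}X_m)$. Therefore, whether or not $h=i_0$,

$$\tau_{i_0h}\le\frac{\kappa C(S)}{tX_m},\qquad X_ms_h\le C(S),\qquad X_ms_h\le X_ms_{i_0}+\frac{C(S)}t.\tag{12}$$

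Define $g(S,m)=(i_0,r(S,m),h)$ if $C(S)\le8\Lambda$, and $g(S,m)=(i_0,r(S,m),\bot)$ otherwise. By (12), this is a transmission.

For $g\in G_m$, let $w_g$ be the total $y$-weight of the coalitions with $g(S,m)=g$. Let $u_{jg}$ be the weight of those among them that contain $j$. Let $x_i$ be the weight of the coalitions of which $i$ is a head.

Then $x_i\le1$, (7) holds, and (8) holds for $h\neq\bot$. Coalitions with $C(S)>8\Lambda$ have total weight at most $1/8$, which gives (8) for $h=\bot$. Inequality (9) follows from (2), and the first part of (10) follows from (11).

Finally, at most $N$ files are requested in $S$. Summing the last inequality of (12) over them gives at most $C(S)+NC(S)/t\le2tC(S)$. This proves the second part of (10). $\blacksquare$

The next lemma uses the primal-dual method of [8].

**Lemma 3.** *Let $U\subseteq\mathcal N$ and $x\ge0$. Suppose we are given demands $(j_k,\ell_k,\theta_k)$, $k=1,\dots,K$, with $j_k\in\mathcal N$, such that each set*

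$$E_k=\{i\in U:\tau_{ij_k}\le\ell_k,\ s_i\le\theta_k\}$$

*satisfies $\sum_{i\in E_k}x_i\ge1/4$. Then we can find in polynomial time a set $A\subseteq U$ with $\sum_{i\in A}F_i\le4\sum_iF_ix_i$ that contains, for every $k$, a user $i$ with $\tau_{ij_k}\le\kappa^2\ell_k$ and $s_i\le\theta_k$.*

*Proof.* Number the demands so that $\ell_1\le\dots\le\ell_K$, and start with all $\pi_k=0$. Call $i\in U$ *tight* if $\sum_{k:i\in E_k}\pi_k=F_i$. For $k=1,\dots,K$ in turn, raise $\pi_k$ until $E_k$ contains a tight user. If it already contains one, leave $\pi_k=0$.

The sum for user $i$ never exceeds $F_i$, so

$$\tfrac14\sum_k\pi_k\le\sum_k\pi_k\sum_{i\in E_k}x_i\le\sum_iF_ix_i.$$

Two tight users *conflict* if both lie in some $E_k$ with $\pi_k>0$. Scan the tight users in non-decreasing order of $s_i$. Add each to $A$ unless it conflicts with a user already added. Each $E_k$ with $\pi_k>0$ contains at most one member of $A$, so $\sum_{i\in A}F_i\le\sum_k\pi_k$.

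Fix $k$, and let $i\in E_k$ be tight at the end of turn $k$. If $i\in A$, we are done. Otherwise some $i'\in A$ with $s_{i'}\le s_i\le\theta_k$ conflicts with $i$ through a demand $k'$.

Demands after $k$ that contain $i$ receive $\pi=0$, so $k'\le k$. Each link of the path $j_k,i,j_{k'},i'$ therefore has $\tau\le\ell_k$. Hence $\tau_{i'j_k}\le\kappa^2\ell_k$. $\blacksquare$

**Rounding.** Fix a solution of $\mathrm{LP}(\Lambda)$. We will assign a *server* $a(j)$ to every destination node $j$.

Say that $j$ *uses* $g$ if $u_{jg}>0$. Call $g\in G_m$ *short* if $r_g\le8\epsilon_m$, and *long* otherwise. Put $\delta_m=8\kappa^2\epsilon_m$. For $j$ requesting $m$, (6) and Markov's inequality give

$$\tau_{jh_g}\le\delta_m\quad\text{if $j$ uses a short $g$ with $h_g\ne\bot$},\tag{13}$$

$$\sum_{g\text{ long}}u_{jg}\le\frac{\rho_j}{8\epsilon_m}.\tag{14}$$

Call $j$ *cheap* if $\rho_j\le\epsilon_{m(j)}$, and *expensive* otherwise. By (9), there are at most $t$ expensive nodes in the whole network.

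*Step 1: cheap nodes.* For each file $m$, scan its cheap nodes in non-decreasing order of $\rho_j$. If an earlier *centre* $q$ of $m$ has $\tau_{jq}\le\kappa^3\delta_m$, put $j$ in the group of one such $q$. Otherwise make $j$ the centre of a new group.

For a centre $q$, let $B_q=\{i:\tau_{iq}\le\kappa^2\delta_m\}$. Distinct centres of $m$ have $\tau>\kappa^3\delta_m$ between them. By Definition 1, this has two consequences:

- their sets $B_q$ are disjoint;
- no short transmission is used by two centres.

Consider the short transmissions used by $q$ whose head is not $\bot$. By (7), (8) and (14), their total $u_{qg}$ is at least $3/4$. Let $\theta_q$ be twice the sum of $u_{qg}s_{h_g}$ over them. Those with $s_{h_g}>\theta_q$ have total $u_{qg}$ at most $1/2$.

By (7), (8) and (13), the demand $(q,\delta_m,\theta_q)$ therefore meets the hypothesis of Lemma 3 with $U=\mathcal N$. Apply that lemma to the centres of all files together, and call the resulting set $A_1$.

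For each centre $q$, choose $a(q)\in A_1\cap B_q$ with $s_{a(q)}\le\theta_q$. Make it the server of the whole group of $q$. Distinct centres of a file have distinct servers. Since centres share no short transmission, (7) and (10) give

$$\sum_{q\text{ centre}}X_{m(q)}s_{a(q)}\le4t\Lambda.\tag{15}$$

Call a centre *heavy* if its group has more than $t$ members. Let $H_m$ be the set of servers of the heavy centres of $m$. A centre has the smallest $\rho$ in its group, so (9) gives

$$\sum_{q\text{ heavy centre of }m}\rho_q\le\frac1t\cdot\frac\Lambda{X_m}=\epsilon_m.\tag{16}$$

*Step 2: expensive nodes.* Let $f$ be an expensive node requesting $m$. If some $h\in H_m$ has $\tau_{fh}\le\delta_m$, set $a(f)=h$. Otherwise call $f$ *remote*.

A remote node could slow the multicast of a heavy group, so we serve it from outside $H_m$. The next lemma shows that this is possible. The idea is that whenever $f$ occupies the server of a heavy group in the fractional solution, that group must be using another head nearby.

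**Lemma 4.** *For a remote node $f$ requesting $m$, the set*

$$E_f=\{i\in\mathcal N\setminus H_m:\ \tau_{if}\le8\kappa^6\rho_f,\ X_ms_i\le8\Lambda\}$$

*satisfies $\sum_{i\in E_f}x_i\ge1/4$.*

*Proof.* Consider the transmissions used by $f$ with $r_g\le8\rho_f$ and $h_g\ne\bot$. By Markov's inequality, (7) and (8), their total $u_{fg}$ is at least $3/4$. Since $\rho_f>\epsilon_m$, (6) shows that their heads satisfy $\tau_{fh_g}\le8\kappa^2\rho_f$.

If those with heads outside $H_m$ have total $u_{fg}$ at least $1/4$, the result follows from (6)–(8). So assume that those with heads in $H_m$ have total $u_{fg}$ at least $1/2$. All of these are long, by (13) and the remoteness of $f$.

Let $Q$ be the set of heavy centres $q$ of $m$ with $\tau_{fa(q)}\le8\kappa^2\rho_f$. For $q\in Q$, let $\lambda_q$ be the total $w_g$ of the long transmissions in $G_m$ with head $a(q)$. By (7),

$$\sum_{q\in Q}\lambda_q\ge\tfrac12.$$

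By (8) and $x_{a(q)}\le1$, the short transmissions in $G_m$ with head $a(q)$ have total $w_g$ at most $1-\lambda_q$. Let $W_q$ be the set of short transmissions used by $q$ whose head is not $a(q)$. By (7) and (14),

$$\sum_{g\in W_q}w_g\ge\sum_{g\in W_q}u_{qg}\ge\lambda_q-\frac{\rho_q}{8\epsilon_m}.$$

The sets $W_q$, $q\in Q$, are disjoint. By (16), their union has total $w_g$ at least $1/2-1/8$. After removing the transmissions with head $\bot$, a total of at least $1/4$ remains.

Let $h$ be the head of a remaining transmission in $W_q$. By (13), $h\in B_q\setminus\{a(q)\}$. The server of any other centre $q'$ of $m$ lies in $B_{q'}$, which is disjoint from $B_q$. Hence $h\notin H_m$.

Each link of the path $f,a(q),q,h$ has $\tau\le8\kappa^4\rho_f$, so $\tau_{fh}\le8\kappa^6\rho_f$. Together with (6), this shows that $h\in E_f$. The result follows from (8). $\blacksquare$

If $E_f$ meets $A_1$, choose $a(f)\in E_f\cap A_1$.

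For every other remote node, $E_f\subseteq\mathcal N\setminus A_1$. Apply Lemma 3 to these nodes, over all files together, with $U=\mathcal N\setminus A_1$ and demands $(f,8\kappa^6\rho_f,8\Lambda/X_{m(f)})$. Call the resulting set $A_2$, and choose the servers of these nodes from it.

Since $H_m\subseteq A_1$, every remote node $f$ requesting $m$ now satisfies

$$a(f)\notin H_m,\qquad\tau_{fa(f)}\le8\kappa^8\rho_f,\qquad X_ms_{a(f)}\le8\Lambda.\tag{17}$$

*Step 3: the partition.* Let $A=A_1\cup A_2$. Each $i\in A$ forms a coalition with the destination nodes $j\notin A$ that have $a(j)=i$. The remaining users request nothing and form singletons of cost zero. Call this partition $\mathbf P$.

**Lemma 5.** *$C(\mathbf P)\le34(p+1)\kappa^8t\Lambda$.*

*Proof.* We bound (1) by letting each $i\in A$ relay every file requested in its coalition, including its own.

First consider downloads. User $i$ downloads $m$ only if it requests $m$, or is the server of a centre of $m$, or is the server of a remote node requesting $m$. These three kinds of download cost, in total:

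- at most $8t\Lambda$, by (10) and the two applications of Lemma 3;
- at most $4t\Lambda$, by (15);
- at most $8t\Lambda$, by (17), since there are at most $t$ remote nodes.

Next consider multicasts. Fix $i\in A$ and a file $m$, and let $J$ be the set of other members of the coalition of $i$ who request $m$. If $J$ is empty, there is no multicast. Otherwise let $j\in J$ maximize $\tau_{ij}$. The multicast costs at most $(p+1)|J|X_m\tau_{ij}$.

*Case 1: $j$ is not remote.* Steps 1 and 2 give $\tau_{ij}\le\kappa^4\delta_m=8\kappa^6\epsilon_m$. So the multicast costs at most $8(p+1)\kappa^6|J|\Lambda/t$. The sets $J$ are disjoint and $N\le t^2$. These multicasts therefore cost at most $8(p+1)\kappa^6t\Lambda$ in total.

*Case 2: $j$ is remote.* By (17), $i\notin H_m$. The cheap nodes of $J$ therefore lie in one group of at most $t$ members. Adding the expensive nodes gives $|J|\le2t$. By (17), the multicast costs at most $16(p+1)\kappa^8tX_m\rho_j$. By (9), these multicasts cost at most $16(p+1)\kappa^8t\Lambda$ in total.

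Hence $C(\mathbf P)\le\big(20+24(p+1)\kappa^8\big)t\Lambda$. The result follows because $(p+1)\kappa^8\ge2$. $\blacksquare$

Lemmas 2 and 5 with $\Lambda=L$ give the upper bound in Theorem 2. Theorem 1 gives the matching lower bound, since a $1$-geometric network is $\kappa$-geometric for every $\kappa\ge1$.

### B. Special Case

In Theorem 1, nearby users have very different BS links. The next result shows that some such difference is necessary.

**Proposition 1.** *Suppose a $\kappa$-geometric network also satisfies $s_j\le\sigma\max\{s_i,\tau_{ij}\}$ for all $i,j$. Then $\gamma\le2\sigma+2\kappa(p+1)$.*

The condition holds with $\sigma=1$ if all $s_i$ are equal. It holds with $\sigma=2^\alpha$ if the BS links and D2D links follow the same law (3).

*Proof.* Let $y$ be optimal in (4), and fix a file $m$. For $j$ requesting $m$, let $\rho_j=\sum_{S\ni j}y_Sr(S,m)$. Let $\mathcal S_j$ be the family of coalitions $S\ni j$ with $r(S,m)\le2\rho_j$. Its weight is at least $1/2$.

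Scan these users in non-decreasing order of $\rho_j$. If $\mathcal S_j$ meets $\mathcal S_q$ for an earlier centre $q$, put $j$ in the group of one such $q$. Otherwise make $j$ a centre. Do this for every file. Each group forms a coalition with its centre as relay, and all other users stay alone.

A member $j$ of the group of $q$ lies in some coalition of $\mathcal S_q$, so $\tau_{jq}\le2\kappa\rho_q$. Also $\rho_q\le\rho_j$. The multicast of this group therefore costs at most $2\kappa(p+1)X_m\sum_j\rho_j$, summed over its members. By (2), all multicasts cost at most $2\kappa(p+1)L$.

For $S\in\mathcal S_q$ we have $s_q\le\sigma\big(s_{i(S,m)}+r(S,m)\big)$. Hence

$$s_q\le2\sigma\sum_{S\in\mathcal S_q}y_S\big(s_{i(S,m)}+r(S,m)\big).$$

The families $\mathcal S_q$ of the centres of a file are disjoint. By (2), all downloads cost at most $2\sigma L$. $\blacksquare$

## VI. Hardness of and an Algorithm for the Coalition Formation Problem

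Under the conditions of [1, Theorem 4], the given clusters form a minimum-energy partition. We now ask how well such a partition can be approximated in a general geometric network. The difficulty lies in choosing the coalitions, since (1) is easy to evaluate for any one of them.

**Theorem 3.** *Fix rational $p,\kappa\ge1$, and consider $\kappa$-geometric networks with rational data and any number of files.*

1. *A partition of cost at most $68(p+1)\kappa^8tL=O(\sqrt N)\cdot\mathrm{OPT}$ can be found in polynomial time.*
2. *For every fixed $\eta\in(0,1/2)$, it is NP-hard to approximate $\mathrm{OPT}$ within a factor $N^{1/2-\eta}$, even in $1$-geometric networks with two D2D rates.*

*Proof.* 1) Start with $\Lambda=\min_mX_m\cdot\min_is_i$, which is at most $L$. Double $\Lambda$ until $\mathrm{LP}(\Lambda)$ is feasible. By Lemma 2, this stops with $\Lambda\le2L$.

Since $L\le\sum_iF_i$, the number of doublings is polynomial in the input length. Each system has polynomial size, and Steps 1–3 of the rounding take polynomial time. Lemma 5 gives the bound.

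2) Deciding whether a cubic graph is $3$-edge-colourable is NP-complete [10]. Given such a graph with $n$ vertices, build the two-rate network of Section IV-C with $T=n^{\lceil1/\eta\rceil}$, $\beta=1$ and no idle users. It has $N\le6nT^2$ users, so the construction takes polynomial time.

If the graph is colourable, its colour classes are three perfect matchings. Giving one hub to each yields $\mathrm{OPT}\le3Z=O(n)$, by Lemma 1(a). If it is not colourable, then $\mathrm{OPT}\ge T$, by Lemma 1(b).

Since $T^{2\eta}\ge n^2$,

$$3Z\,N^{1/2-\eta}\le3Z\sqrt{6n}\;T^{1-2\eta}=O(T/\sqrt n).$$

This is less than $T$ for large $n$. An $N^{1/2-\eta}$-approximation therefore distinguishes the two cases. $\blacksquare$

## VII. Conclusions

We determined how far the stability guarantees of [1] extend to asymmetric networks with ample batteries, reciprocal rates and fixed D2D powers. The worst-case cost of stability is unbounded for arbitrary rates, $\Theta(\sqrt N)$ for geometric D2D rates with arbitrary BS rates and file sizes, and constant when the BS links are geometric too. For geometric D2D rates, the exponent $1/2$ also governs the approximability of the minimum-energy partition.

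These are asymptotic worst-case results, and we have not optimized the constants. Our lower bounds use files of very different sizes. We leave open whether geometric D2D rates give a constant cost of stability when all files have the same size and the BS rates are arbitrary.
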